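\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\bigl[\!\bigl[ #1 \bigr]\!\bigr]}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The randomized Kaczmarz algorithm recovers bandlimited functions
faster than its mean square rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized Kaczmarz algorithm reconstructs a trigonometric polynomial from
nonuniform samples. Strohmer and Vershynin bounded its mean square error, and
their bound is an identity when the condition number is one. We ask whether an
actual run converges at this rate, and show that it does not. For every well
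conditioned sampling problem in one variable, the algorithm converges almost
surely with an exponent that is larger {\em by a factor independent of the
number of unknowns}. The same gain holds non-asymptotically in an $L^p$ norm
with $p<2$. The cause is localization: for uniformly distributed samples, a
fixed fraction of the error lies in a single Nyquist interval for a fixed
fraction of the time. In sufficiently many variables we prove the opposite.
There the error stays spread out, and the mean square rate is asymptotically
the true one.
\end{abstract}

\section{Introduction and state of the art}

We consider the recovery of a trigonometric polynomial
$f(t)=\sum_{|l|\le r}x_le^{2\pi ilt}$, with $n=2r+1\ge3$ unknown coefficients,
from its values at nodes $t_1,\dots,t_m$ of the unit torus. Given weights
$w_j>0$ with sum one, this is the linear system
\begin{equation}\label{system}
Ax=b,\qquad A_{j,l}=\sqrt{w_j}\,e^{2\pi ilt_j},\quad b_j=\sqrt{w_j}\,f(t_j).
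\end{equation}
Kaczmarz projections in random order were suggested for this problem in
\cite{CFM}. Strohmer and Vershynin \cite{SV} choose the $j$-th equation with
probability $w_j$. Their general theorem gives
\begin{equation}\label{SV}
\E\|x_k-x\|_2^2\le\bigl(1-\kappa(A)^{-2}\bigr)^k\,\|x_0-x\|_2^2,
\end{equation}
where $\kappa(A)$ is the scaled condition number. They also point out that
\eqref{SV} is an equality if the usual condition number $k(A)$ is one, as it is
for equispaced nodes with equal weights.

A mean square, however, can be dominated by rare runs. {\em For a large
sampling problem, is \eqref{SV} the rate at which the algorithm really
converges?}

The difference between typical and average behavior was emphasized by Agaskar,
Wang and Lu \cite{AWL}, who computed the mean square exponent of a general
system and proposed an approximation for the typical one. Chen and Powell
\cite{CP} proved almost sure bounds by estimating one step for the worst error
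vector. Other refinements of \eqref{SV} describe the role of the singular
vectors \cite{St} or remove the condition number \cite{DD}.

These results suggest that the answer is yes. If the rows are drawn uniformly
from the unit sphere of $\mathbb{C}^n$, then $\log\|x_k-x\|_2^2$ decreases by
$1/(n-1)$ per step on average, which improves the exponent of \eqref{SV} only
by a factor $1+O(1/n)$. For \eqref{system} with $k(A)=1$, a one-step estimate
gives no improvement at all: if the error is a single exponential, every
projection multiplies its squared norm by exactly $1-1/n$.

In this paper we show that the answer is no. For all nodes and weights, the
exponent in \eqref{SV} is beaten almost surely by a factor $1+c$, where $c>0$
{\em depends only on a bound for $k(A)$}, cf.~Section~\ref{s:main}. To our
knowledge, no gain that is uniform in $n$ was known even for equispaced nodes
with twofold oversampling. Section~\ref{s:opt} treats uniformly distributed
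samples. There we show that the gain is at most a constant factor, that it
comes from localization of the error, and that both effects disappear in
sufficiently many variables.

The guiding analogy is with directed polymers in a random environment, with the
squared error in the role of the partition function. Typical and average growth
of polymers differ in dimensions one \cite{CV} and two \cite{La}, and for the
Cauchy walk \cite{We}. The last case is closest to ours, because the squared
Dirichlet kernel has Cauchy tails. From this literature we take the use of
fractional moments, the link between exponent and localization \cite{CH,CSY},
and the second moment method in high dimension \cite{Bo}. Its theorems do not
apply here, since they concern sums of positive path weights, whereas the
Dirichlet kernel changes sign and its tails are not absolutely summable. We use
instead a comparison of the local energies of the error across dyadic scales.

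\medskip
{\bf Sampling distributions and condition numbers.}
We allow any probability measure $w$ on the torus; the system \eqref{system}
corresponds to $w=\sum_jw_j\delta_{t_j}$. Let $\sigma_{\min}>0$ and
$\sigma_{\max}$ be the best constants such that
$$
\sigma_{\min}^2\|f\|_2^2\le\int|f|^2\,dw\le\sigma_{\max}^2\|f\|_2^2
$$
for all $f$ of degree at most $r$. Then $k(A)=\sigma_{\max}/\sigma_{\min}$ and
$\kappa(A)=\sqrt n/\sigma_{\min}$, and $n\le\kappa(A)^2\le n\,k(A)^2$. For the
uniform distribution, $k(A)=1$. For $w_j=(t_{j+1}-t_{j-1})/2$ and gaps at most
$1/(4r)$, a theorem of Gr\"ochenig gives $k(A)\le3$, see
\cite[Theorem 4]{SV}.

We use the theorem of M.~Riesz \cite{Zy} in the following form: for
$1<q<\infty$, the Fourier projections onto intervals and half-lines of
frequencies are uniformly bounded on $L^q$ of the torus.

\section{The algorithm and its rate of convergence}\label{s:main}

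In terms of the Dirichlet kernel $D_r(t)=\sum_{|l|\le r}e^{2\pi ilt}$, the
method of \cite{SV} reads as follows.

\begin{algorithm}[Randomized Kaczmarz reconstruction]\label{alg}
Start from any $f_0$ of degree at most $r$. Draw independent points
$s_0,s_1,\dots$ from $w$ and compute
$$
f_{k+1}=f_k+\frac{f(s_k)-f_k(s_k)}{n}\,D_r(\cdot-s_k).
$$
\end{algorithm}

Our main result says that the exponent improves as soon as the error is
measured below $L^2$.

\begin{theorem}\label{main}
For every $M\ge1$ there are $p\in(1,2)$, $c>0$ and $C$ with the following
property. For every degree $r$ and every sampling distribution with
$k(A)^2\le M$, Algorithm~\ref{alg} satisfies, for all $k\ge0$,
$$
\bigl(\E\|f_k-f\|_p^p\bigr)^{2/p}\le
C\exp\Bigl(-\frac{(1+c)\,k}{\kappa(A)^2}\Bigr)\,\|f_0-f\|_p^2 .
$$
\end{theorem}

The idea is the following. In $\kappa(A)^2$ steps, a window of $L$ Nyquist
intervals exchanges a fraction $O(1/L)$ of its energy with its surroundings.
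In the same time the random choice of samples perturbs that energy with
relative variance at least of order $1/L$. So the exchange cannot smooth out
the energy at any scale, and the unevenness accumulates from scale to scale.
We show that this is incompatible with decay at the rate \eqref{SV}. The proof
occupies Sections \ref{ss:red}--\ref{ss:end}.

\subsection{A balance inequality}\label{ss:red}

The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$, $C$ involve constants that
depend only on $M$. We stretch the torus to $\T=\mathbb{R}/n\mathbb{Z}$, with
Lebesgue measure of total mass $n$, and write $|x|$ for the distance to $0$.
Let $e_l(x)=e^{2\pi ilx/n}$ and let $\PP$ be the span of $e_{-r},\dots,e_r$.
Put
$$
K(x)=\frac{\sin\pi x}{n\sin(\pi x/n)},\qquad K_t=K(\cdot-t),\qquad
\Pi\sigma=K*\sigma
$$
for functions or measures $\sigma$. Then $\|K_t\|_2=1$,
$|K(x)|\le\min(1,1/(2|x|))$, and $u(t)=\langle u,K_t\rangle$ for $u\in\PP$.

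Let $N=\kappa(A)^2$ and $\mu=Nw$. On $\PP$ define
$$
Hu=\Pi(u\mu),\qquad T=H-I,\qquad
\tau(t)=\langle TK_t,K_t\rangle=\int K_t^2\,d\mu-1 .
$$
Then $I\preceq H\preceq MI$ and $0\le\tau\le M$. Testing on $K_t$ shows that an
interval of length $\ell\ge1$ has $\mu$-measure $O(\ell)$. The error
$u_k=f_k-f$ obeys
\begin{equation}\label{rec}
u_{k+1}=u_k-u_k(s_k)K_{s_k}=Bu_k+\xi_k,\qquad B=I-H/N,
\end{equation}
where $s_k$ has law $\mu/N$ and $\xi_k$ has conditional mean zero.

Let $P^L=\frac1n\sum_le^{-2\pi L|l|/n}e_l$ be the Poisson kernel. We have
$P^L*P^{L'}=P^{L+L'}$. For $1\le L\le n$ we have $P^L(x)\asymp L/(L+|x|)^2$,
and the first two derivatives of $P^L$ are $O(P^L/L)$ and $O(P^L/L^2)$. The
de la Vall\'ee Poussin kernel $\mathcal{V}$ reproduces $\PP$ and satisfies
$|\mathcal{V}|\lesssim P^1$. Hence
\begin{equation}\label{max}
u^*(x):=\max_{|y-x|\le1}|u(y)|\lesssim(P^1*|u|)(x),\qquad u\in\PP .
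\end{equation}

\paragraph{Choice of $p$.}
Since $Hu=\Pi(\mathcal{V}*(u\mu))$, \eqref{max} and Riesz's theorem show that
$T\Pi$ has norm $O(1)$ on $L^{3/2}$. Thus the extension $(1-1/N)I-T\Pi/N$ of
$B$ has norm at most $1-1/N$ on $L^2$ and at most $1+C/N$ on $L^{3/2}$. By
interpolation there is $p_0\in[3/2,2)$, depending only on $M$, such that
\begin{equation}\label{B}
\|Bu\|_q\le e^{-0.9/N}\|u\|_q\qquad(u\in\PP,\ p_0\le q\le2).
\end{equation}
We fix $p\in(p_0,2)$ so close to $2$ that
$$
1-\gamma<\beta\gamma,\qquad\text{where}\quad
\gamma=p/2,\quad\beta=1/p_0-1/p .
$$
For a complex number $z$ and a random variable $\xi$ of mean zero,
\begin{equation}\label{vBE}
\E|z+\xi|^p\le|z|^p+C\,\E|\xi|^p,
\end{equation}
as in \cite{BE}; indeed $|z+\xi|^p$ exceeds its linearization at $\xi=0$ by at
most $C|\xi|^p$.

\paragraph{Local energies.}
For a scale $L$ and a center $a\in\T$, write $P_a=P^L(\cdot-a)$ and
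$$
V_a(u)=\int P_a|u|^2\,dx,\qquad W_a(u)=\int P_a|u|^2\,d\mu .
$$
We often omit $a$ and $u$. For $u\in\PP$,
\begin{equation}\label{VW}
W_a\lesssim V_a,\qquad
\int|u|^p\,d\mu\lesssim\|u\|_p^p\le\int V_a^\gamma\,da
\lesssim L^{1-\gamma}\|u\|_p^p .
\end{equation}
The first two bounds follow from \eqref{max}, and the third is Jensen's
inequality. For the last one, use
$V_a^\gamma\lesssim\sum_{j=1}^nP_a(j)^\gamma u^*(j)^p$ and $\gamma\ge3/4$.

\paragraph{Reduction.}
It suffices to find $\eps=\eps(M)\in(0,0.1)$ such that, whenever $n\ge1/\eps$,
\begin{equation}\label{goal}
\frac1N\sum_{k\ge0}b^{-k}\,\E\|u_k\|_p^p\le\frac1\eps\|u_0\|_p^p,
\qquad b:=1-\frac{\gamma+\eps}N .
\end{equation}
Indeed, by \eqref{rec} and \eqref{B}--\eqref{VW}, each term of the series is at
most $1+C/N$ times the previous one. Comparing a term with its
$\lfloor N\rfloor$ predecessors, or with the first term if $k<N$, gives
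$\E\|u_k\|_p^p\lesssim b^k\|u_0\|_p^p$, as required. If $n<1/\eps$, then
$N\le M/\eps$ and the $L^p$ and $L^2$ norms on $\PP$ are comparable. In that
case the theorem follows from \eqref{SV} and $1-1/N\le e^{-(1+1/(2N))/N}$.

Suppose that no such $\eps$ exists. Then there is a sequence of counterexamples
with $\eps\to0$ and $n\to\infty$. In each, choose $k_1$ so that the sum over
$k<k_1$ already violates \eqref{goal}. For a quantity $F=F_a(u)$ put
$$
\av{F}=\frac1N\sum_{k<k_1}b^{-k}\,\E\int_\T F_a(u_k)\,da ,
$$
with the convention that $u_k=0$ contributes nothing. Scale $u_0$ so that
$\av{|u(a)|^p}=1$; then $\|u_0\|_p^p\le\eps$. From now on $o(1)$ and
``eventually'' refer to this sequence, {\em with $L\ge4$ fixed}. Implied
constants never depend on $L$.

For a quadratic form $X$ on $\PP$, define its jump and its drift by
$$
\Delta_tX=X(u-u(t)K_t)-X(u),\qquad \A X=X+\int\Delta_tX\,d\mu(t).
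$$
Let $X_a$ be a tuple of positive definite forms. Let $\chi\ge0$ be concave,
homogeneous of degree $\gamma$ and smooth for positive arguments, and suppose
that $\Psi=\int\chi(X_a)\,da\lesssim L\|u\|_p^p$. The concavity defect
$$
\delta_a(t)=\chi(X_a)+\nabla\chi(X_a)\cdot\Delta_tX_a-\chi(X_a+\Delta_tX_a)
$$
is nonnegative. By Euler's identity $\nabla\chi(X)\cdot X=\gamma\chi(X)$, the
expected value of $\Psi$ after one step from $u$ is
$$
b\Psi+\frac1N\Bigl(\eps\Psi+\int\nabla\chi(X_a)\cdot\A X_a\,da
-\iint\delta_a\,d\mu\,da\Bigr).
$$
Apply this to $u_k$, multiply by $b^{-k}$ and sum. The sum telescopes, and the
final value of $\Psi$ is nonnegative. We obtain the balance inequality
\begin{equation}\label{balance}
\av{\textstyle\int\delta_a\,d\mu}\le\av{\nabla\chi(X)\cdot\A X}+o(1).
\end{equation}

\subsection{The tails of the Dirichlet kernel}

Let $\rho=e^{-2\pi L/n}$ and $g_a=\frac1n\sum_{l\ge0}\rho^le_l(\cdot-a)$. Then
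$$
P_a=g_a+\overline{g_a}-1/n=\lambda|g_a|^2,\qquad\lambda=n(1-\rho^2)\asymp L .
$$
Put $\phi_1=g_ae_{r+1}$, $\phi_2=g_ae_{-r}$, $\phi_3=\overline{\phi_1}$,
$\phi_4=\overline{\phi_2}$, and
$$
R=R_a(u)=\sum_{i=1}^4
\Bigl(\Bigl|\int\phi_iu\,dx\Bigr|+\Bigl|\int\phi_iu\,d\mu\Bigr|\Bigr).
$$
This quantity measures the content of $u$ and $u\mu$ near the edges of the
band. It controls the failure of $\Pi$ to act locally.

\begin{lemma}\label{edge}
{\rm(i)} For $\phi\in\{g_a,P_a\}$ and $\sigma\in\{u\,dx,\,u\mu\}$ we have
$\Pi(\phi\sigma)-\phi\,\Pi\sigma=\sum_ic_i\phi_i$ with $\sum_i|c_i|\le R$.

{\rm(ii)} $|\int\phi_iv\,dx|\le V_a(v)^{1/2}$ for all $v\in\PP$.

{\rm(iii)} $\av{R^p}\lesssim L^{-\beta p}+o(1)$.
\end{lemma}

\begin{proof}
Summing the geometric series gives
$$
\bigl(g_a(x)-g_a(y)\bigr)K(x-y)
=\rho\,e_{-1}(a)\bigl(\phi_1(x)\phi_2(y)-\phi_2(x)\phi_1(y)\bigr).
$$
This identity and its conjugate prove (i). Comparing frequencies, we find
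$\int\phi_1v\,dx=0$ and $\int\phi_2v\,dx=\int P_ae_{-r}v\,dx$. This proves
(ii).

For (iii), let $\ell u$ be one of the eight integrals in $R$, as a function of
$a$. Convolution with $g_0$ is Poisson smoothing followed by a Riesz
projection, so $\|\ell u\|_p\lesssim\|u\|_p$. Also
$|\ell u|\lesssim|g_0|*u^*$ and $|g_0(x)|\asymp1/(L+|x|)$, so Young's
inequality gives $\|\ell u\|_p\lesssim L^{-\beta}\|u\|_{p_0}$. Since
$\|K_t\|_{p_0}\lesssim1$, \eqref{B} yields
$\|\ell B^iK_t\|_p\lesssim L^{-\beta}e^{-0.9i/N}$. Now apply \eqref{vBE}
repeatedly to $\ell u_k=\ell B^ku_0+\sum_{j<k}\ell B^{k-1-j}\xi_j$:
$$
\E\|\ell u_k\|_p^p\lesssim e^{-0.9pk/N}\|u_0\|_p^p
+\frac{L^{-\beta p}}N\sum_{j<k}e^{-0.9p(k-j)/N}\,\E\|u_j\|_p^p .
$$
Multiply by $b^{-k}/N$ and sum over $k<k_1$. The geometric series that appear
are $O(N)$, because $0.9p\ge1.35$ and $\gamma+\eps\le1.1$.
\end{proof}

The next lemma bounds the exchange of energy. Estimating by absolute values
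would give $(\log L)/L$ in place of $1/L$, which would not be enough.

\begin{lemma}\label{kernel}
For all $a$ and $t$ we have $|V_a(K_t)-P_a(t)|\lesssim P_a(t)/L$ and
$$
\bigl|W_a(K_t)-(1+\tau(t))P_a(t)\bigr|\le\bigl(\tau(t)/2+C/L\bigr)P_a(t).
$$
\end{lemma}

\begin{proof}
We may take $t=0$. For $|y|\le L$ expand $P_a(y)$ to second order. For $|y|>L$
use $K(y)^2\lesssim P^L(y)/L$ and $P^{2L}\lesssim P^L$. This gives
$$
W_a(K)=(1+\tau(0))P_a(0)+\omega P_a'(0)+O(P_a(0)/L),\qquad
\omega=\int_{|y|\le L}yK(y)^2\,d\mu(y).
$$
For Lebesgue measure in place of $\mu$ we have $\tau=\omega=0$, which proves
the first claim. To bound $\omega$ in general, let $j=\lfloor n/L\rfloor$ and
$$
h(y)=\frac1\pi\sin\Bigl(\frac{2\pi(r-j)y}n\Bigr)
\Bigl(\frac{\sin(\pi jy/n)}{j\sin(\pi y/n)}\Bigr)^2 .
$$
Then $h\in\PP$, $h(0)=0$ and $\|h\|_2\lesssim\sqrt L$. Moreover
$|yK(y)-h(y)|\lesssim|y|/L$ for $|y|\le L$, and $|h(y)|\lesssim L^2/y^2$ for
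$|y|>L$. Therefore
$$
\omega=\int Kh\,d\mu+O(1)=\langle TK,h\rangle+O(1).
$$
As $\|TK\|_2^2\le M\tau(0)$, we get $|\omega|\lesssim1+\sqrt{L\tau(0)}$. The
second claim follows from $|P_a'|\lesssim P_a/L$ and the inequality of
arithmetic and geometric means.
\end{proof}

\subsection{Removing the effect of irregular sampling}

We show next that a slowly decaying error lives where $H$ is close to the
identity. Put
$$
Y=\int P_a|u|^2\tau\,d\mu,\qquad Z=V_a(Tu)+Y .
$$
If $k(A)=1$, then $Z=0$.

\begin{lemma}\label{tight}
We have $\av{Z^\gamma}=o(1)$, and
\begin{equation}\label{drift}
V\lesssim W+Z+R^2,\qquad \A W\le C\bigl(W/L+\sqrt{WZ}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=W-V$ and $G=\int P_a\,u\,\overline{Tu}\,d\mu$. For $v\in\PP$,
Lemma~\ref{edge}(i),(ii) gives
\begin{equation}\label{swap}
\int P_au\bar v\,d\mu=\int\Pi(P_au\mu)\,\bar v\,dx
=\int P_a(u+Tu)\,\bar v\,dx+O\bigl(V_a(v)^{1/2}R\bigr).
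\end{equation}
With $v=u$ this reads
\begin{equation}\label{Q}
Q=\int P_a\,Tu\,\bar u\,dx+O(\sqrt VR).
\end{equation}
Hence $V\le W+C\sqrt V(\sqrt Z+R)$, which proves the first part of
\eqref{drift}. Next,
$$
\A V=V-2\re\int P_a\,Hu\,\bar u\,dx+\int|u(t)|^2\,V_a(K_t)\,d\mu(t),
$$
and the same formula holds for $W$ with $d\mu$ in place of $dx$. By \eqref{Q}
and Lemma~\ref{kernel}, for some $\vartheta\in[1/2,3/2]$,
\begin{equation}\label{AVW}
\A V=-Q+O(\sqrt VR+V/L),\qquad \A W=-2\re G+\vartheta Y+O(W/L).
\end{equation}
Since $|G|\lesssim\sqrt{W\,V_a(Tu)}$ and $Y\le MW$, the second part of
\eqref{drift} follows.

Now we use the positivity of $T$. Let $v=\Pi(g_au)$, so that
$|v-g_au|\le|g_a|R$ by Lemma~\ref{edge}(i). Then
$$
\lambda\langle Tv,v\rangle=\lambda\int|v|^2(d\mu-dx)=Q+O(\sqrt VR+R^2).
$$
The map $\phi\mapsto\Pi(\phi\mu)$ has norm at most $\sqrt M$ from $L^2(\mu)$ to
$L^2$. Together with Lemma~\ref{edge}(i), this gives
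$\lambda\|Tv-g_aTu\|_2^2\lesssim R^2$. As
$\|Tv\|_2^2\le M\langle Tv,v\rangle$, we conclude that
\begin{equation}\label{pos}
V_a(Tu)\le2MQ+C(\sqrt VR+R^2).
\end{equation}
We claim that
\begin{equation}\label{QG}
Q\ge-C\sqrt VR,\qquad|G|\lesssim|Q|+\sqrt VR .
\end{equation}
If $R\le\sqrt V$, the first bound follows from \eqref{pos}. The second follows
from \eqref{swap} with $v=Tu$, combined with \eqref{Q} and \eqref{pos}. If
$R>\sqrt V$, then $Q\ge-V\ge-\sqrt VR$. In this case \eqref{pos} gives
$V_a(Tu)\lesssim R^2$, so $|G|\lesssim\sqrt VR$.

Let $U=V-c_0W$ with a small constant $c_0>0$. Then $U\asymp V$, and by
\eqref{AVW} and \eqref{QG},
$$
\A U\le-c(|Q|+Y)+C(\sqrt VR+V/L).
$$
Apply \eqref{balance} to $\chi(U)=U^\gamma$, and write $S=|Q|+Y+\sqrt VR$. We
get
$$
\av{V^{\gamma-1}S}\lesssim\av{V^{\gamma-1/2}R}+\av{V^\gamma}/L+o(1)
\lesssim L^{1-\gamma-\beta}+o(1).
$$
The last step uses H\"older's inequality, Lemma~\ref{edge}(iii) and
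$\av{V^\gamma}\lesssim L^{1-\gamma}$. By \eqref{pos} we have $Z\lesssim S+R^2$,
so H\"older's inequality gives
$$
\av{Z^\gamma}\lesssim\av{V^{\gamma-1}S}^\gamma\av{V^\gamma}^{1-\gamma}+\av{R^p}
\lesssim L^{1-\gamma-\beta\gamma}+o(1).
$$
Finally, $Z$ is the convolution of $P^L$ with a positive measure that does not
depend on $L$. By Jensen's inequality, $\av{Z^\gamma}$ is nondecreasing in $L$.
So the last bound holds with any larger scale on its right side. Since
$1-\gamma-\beta\gamma<0$, this proves $\av{Z^\gamma}=o(1)$.
\end{proof}

\subsection{Comparison of scales}\label{ss:end}

Let $\Phi_L=\av{W^\gamma}$, with $W$ taken at scale $L$. We shall find a
constant $L_0$ such that for each $L\ge L_0$, eventually,
\begin{equation}\label{contra}
c\le\Phi_L\le C\qquad\text{and}\qquad\Phi_{2L}\ge(1+c)\Phi_L .
\end{equation}
These bounds cannot all hold for $L=L_0,2L_0,\dots,2^jL_0$ if $j$ is a large
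constant. This contradiction will prove Theorem~\ref{main}.

The lower bound is immediate. By \eqref{VW} and Lemmas \ref{edge} and
\ref{tight}, $1\le\av{V^\gamma}\lesssim\Phi_L+L^{-\beta p}+o(1)$.

\paragraph{The size of a jump.}
We have
$$
\Delta_tW_a=-2\re\bigl(\overline{u(t)}\,\Pi(P_au\mu)(t)\bigr)+|u(t)|^2W_a(K_t).
$$
By Lemmas \ref{edge}(i) and \ref{kernel},
$\Delta_tW_a=-P_a(t)|u(t)|^2+\zeta_a(t)$, where
$$
|\zeta_a|\lesssim P_a|u||Tu|+|g_a||u|R_a+P_a|u|^2(\tau+1/L).
$$
By Cauchy--Schwarz, the $\mu$-integral of $|\zeta_a|$ over any interval of
length $L$ is
\begin{equation}\label{zeta}
O\bigl(\sqrt{W_a}\,(\sqrt{Z_a}+R_a)+W_a/L\bigr).
\end{equation}
Write $a'=a+2L$, and note that $W_{a'}\asymp W_a$. Let $I_a=[a-L/2,a+L/2]$ and
$$
J(t)=P_a(t)|u(t)|^2,\qquad
\Omega_a=\{t\in I_a:\ |\zeta_a(t)|+|\zeta_{a'}(t)|\le J(t)/10\}.
$$
Call $a$ {\em good} if $\int_{\Omega_a}J\,d\mu\ge c_1W_a$. We claim that if
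$c_1$ is small and $L_0$ is large, then eventually
\begin{equation}\label{good}
\av{W^\gamma1_{\rm good}}\gtrsim\Phi_L .
\end{equation}
To see this, put $W_a^\circ=\int_{I_a}J\,d\mu\le W_a$. Then
$W_a\lesssim\sum_{j\in\mathbb{Z}}W^\circ_{a+jL}/(1+j^2)$, so
$\int W_a^\gamma\,da\lesssim\int(W_a^\circ)^\gamma\,da$. Hence, for small
$c_1$, the centers with $W_a^\circ\ge2c_1W_a$ carry a fixed fraction of
$\Phi_L$. Also
$$
\int_{\Omega_a}J\,d\mu\ge W_a^\circ-10\int_{I_a}(|\zeta_a|+|\zeta_{a'}|)\,d\mu .
$$
By \eqref{zeta}, for large $L$ such a center is good unless
$W_a\lesssim Z_a+Z_{a'}+R_a^2+R_{a'}^2$. These exceptions contribute
$O(L^{-\beta p})+o(1)$ to $\Phi_L$. Since $\Phi_L\gtrsim1$, \eqref{good}
follows.

We shall apply \eqref{balance} twice with $X_a=(W_a,W_{a'})$. Both times the
partial derivatives of $\chi$ are nonnegative and $O(W_a^{\gamma-1})$. By
Lemma~\ref{tight} and H\"older's inequality, $\av{W^{\gamma-1/2}\sqrt Z}=o(1)$.
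So \eqref{balance} and \eqref{drift} give, eventually,
\begin{equation}\label{budget}
\av{\textstyle\int\delta_a\,d\mu}\lesssim\Phi_L/L .
\end{equation}

\paragraph{The energy cannot be very uneven.}
Take $\chi(x,x')=x^\gamma$. On $\Omega_a$ we have $\Delta_tW_a\le-0.9J$, and so
$\delta_a\gtrsim W^{\gamma-2}J^2\asymp W^{\gamma-2}|u|^4/L^2$. Put
$F_q=\frac1L\int_{\Omega_a}|u|^q\,d\mu$. Then \eqref{budget} and \eqref{VW}
give
$$
\av{W^{\gamma-2}F_4}\lesssim\Phi_L,\qquad\av{F_p}\lesssim1 .
$$
For good $a$, H\"older's inequality yields
$W\lesssim F_2\le F_p^\theta F_4^{1-\theta}$ with $\theta=1/(2-\gamma)$.
Multiplying by $W^{\gamma-1}$, we get
$W^\gamma\lesssim F_p^\theta(W^{\gamma-2}F_4)^{1-\theta}$. By \eqref{good} and
H\"older's inequality again, $\Phi_L\lesssim\Phi_L^{1-\theta}$. Thus
$\Phi_L\le C$.

\paragraph{The energy is uneven at every scale.}
We now choose $\chi$ with a rounded corner along the diagonal. For
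$0<\eta\le1/10$ let
$$
\chi(x,x')=\bigl(x+x'-|z|/2\bigr)^\gamma,\qquad
z=\bigl(x-x',\,\eta(x+x')\bigr)\in\mathbb{R}^2 .
$$
The function $x+x'-|z|/2$ is concave and comparable to $x+x'$, and its partial
derivatives lie in $[0.4,1.6]$. So \eqref{budget} holds with a constant
independent of $\eta$. If $z$ and $\tilde z$ are the values before and after
the jump, then
$$
\delta_a\gtrsim W^{\gamma-1}\Bigl(|\tilde z|-\frac{z\cdot\tilde z}{|z|}\Bigr)
\ge W^{\gamma-1}\,\frac{\det(z,\tilde z)^2}{2|z|^2|\tilde z|}.
$$
Call $a$ {\em flat} if $x=W_a$ and $x'=W_{a'}$ satisfy $|x-x'|\le\eta(x+x')$.
On $I_a$ we have $P_{a'}\le P_a/2$ for large $n$. Hence on $\Omega_a$ the jump
of $x-x'$ has modulus at least $0.4J$, and that of $x+x'$ at most $1.6J$. If
$a$ is flat, it follows that
$$
|\det(z,\tilde z)|\ge\eta(x+x')(0.4-1.6\eta)J,\qquad
|z|\le\sqrt2\,\eta(x+x'),\qquad|\tilde z|\lesssim\eta W+J .
$$
If $a$ is also good, then Cauchy--Schwarz and $\mu(I_a)\lesssim L$ give
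$$
\int\delta_a\,d\mu\gtrsim W^{\gamma-1}\int_{\Omega_a}\frac{J^2}{\eta W+J}\,d\mu
\gtrsim\frac{W^\gamma}{\eta L+1}.
$$
By \eqref{budget}, the centers that are good and flat contribute
$O(\eta+1/L)\Phi_L$ to $\Phi_L$. Fix $\eta$ small and $L_0$ large. Then by
\eqref{good}, the centers that are not flat carry a fixed fraction of $\Phi_L$.
Therefore
\begin{equation}\label{rough}
\av{W_a^{\gamma-2}(W_a-W_{a'})^2}\gtrsim\Phi_L .
\end{equation}

It remains to use strict concavity. The energy at scale $2L$ is
$\widetilde W=P^L*W$, and $\widetilde W_y\asymp W_a$ for $|y-a|\le2L$.
Expanding $x^\gamma$ around $\widetilde W_y$, we find
$$
\widetilde W_y^\gamma-(P^L*W^\gamma)(y)\gtrsim
\frac1L\int_{|a-y|\le2L}W_a^{\gamma-2}(W_a-\widetilde W_y)^2\,da .
$$
Integrate over $y$. For $y\in[a,a']$ use
$(W_a-W_{a'})^2\le2(W_a-\widetilde W_y)^2+2(W_{a'}-\widetilde W_y)^2$. This
shows that $\Phi_{2L}-\Phi_L$ is at least a constant times the left side of
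\eqref{rough}. We have proved \eqref{contra}, and with it Theorem~\ref{main}.
\qed

\subsection{The almost sure rate}

Return to the unit torus. From $\|u\|_\infty\le\sqrt n\|u\|_2$ we get
$\|u\|_p\le\|u\|_2\le n^{1/p-1/2}\|u\|_p$. So Theorem~\ref{main} gives, for the
coefficient vectors,
$$
\E\|x_k-x\|_2\le
C\sqrt n\,\exp\Bigl(-\frac{(1+c)k}{2\kappa(A)^2}\Bigr)\|x_0-x\|_2 .
$$
By Markov's inequality and the Borel--Cantelli lemma,
\begin{equation}\label{as}
\limsup_{k\to\infty}\frac1k\log\|x_k-x\|_2^2\le-\frac{1+c}{\kappa(A)^2}
\qquad\text{almost surely.}
\end{equation}
The exponent in \eqref{SV} is $(1+O(1/n))\kappa(A)^{-2}$. Thus {\em for large
$n$ and high accuracy, a fixed percentage of the projections predicted by
\eqref{SV} is not needed}. Under Gr\"ochenig's gap condition, $c$ is an absolute
constant.

By H\"older's inequality between Theorem~\ref{main} and \eqref{SV}, the
exponent also improves in $L^q$ for every $q<2$, with $\|f_0-f\|_2$ on the right
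side. For $q=2$ it does not, since \eqref{SV} can be an equality.

\section{Optimality}\label{s:opt}

In this section $w$ is the uniform distribution, and we allow $d\ge1$
variables. The polynomials have degree at most $r\ge1$ in each variable,
$n=(2r+1)^d$, and $D_r$ is replaced by the product of $d$ Dirichlet kernels. In
every dimension, $\E\|u_k\|_2^2=(1-1/n)^k\|u_0\|_2^2$. For $u_0\ne0$, with norms
on the unit torus, put
$$
\Lambda_k=-\frac nk\log\frac{\|u_k\|_2^2}{\|u_0\|_2^2},\qquad
\iota_k=\frac{\|u_k\|_4^4}{n\|u_k\|_2^4}\in[1/n,1].
$$
The mean square rate corresponds to $\Lambda_k=1+O(1/n)$. The number $\iota_k$
is of order $1/n$ if the error is spread out, and of order $1$ if it is
localized.

In the proofs we stretch each period to $2r+1$. The torus then has volume $n$,
the product kernel $K$ has $\|K\|_2=1$, and $\iota_k=\|\psi\|_4^4$ for
$\psi=u_k/\|u_k\|_2$.

\subsection{A lower estimate and localization of the error}

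In one variable, the gain is a constant factor and no more, and it forces the
error to concentrate.

\begin{theorem}\label{loc}
For every $d$, almost surely as $k\to\infty$,
\begin{equation}\label{overlap}
\Lambda_k\le1+\frac{C_d}k\sum_{j<k}\iota_j+o(1).
\end{equation}
For $d=1$ there are absolute constants $c,C>0$ such that almost surely
$$
1+c\le\liminf_k\Lambda_k\le\limsup_k\Lambda_k\le C,
$$
and the set of $k$ with $\|u_k\|_\infty^2\ge c\,n\|u_k\|_2^2$ has lower density
at least $c$.
\end{theorem}

By Bernstein's inequality, at each such time $k$ one interval of length $1/n$
holds a fixed fraction of $\|u_k\|_2^2$.

\begin{proof}
A projection at $t$ multiplies the squared error by $1-|\psi(t)|^2$. Let $t_0$
maximize $|\psi|$. The sine of the angle between two lines is a metric, so
$$
4(1-|\psi(t)|^2)\ge1-K(t-t_0)^2\ge c\min(1,|t-t_0|_\infty^2).
$$
Combine this with $-\log(1-y)\le y+Cy^2(1-\log(1-y))$ and
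$\|\psi\|_\infty^4\le2^d\|\psi\|_4^4$. We obtain
$$
-\int\log(1-|\psi(t)|^2)\,dt\le1+C_d\|\psi\|_4^4 .
$$
The same lower bound shows that the increments of $\log\|u_k\|_2^2$ have bounded
conditional second moments. The strong law for martingales now gives
\eqref{overlap}. For $d=1$, the remaining claims follow from \eqref{as},
\eqref{overlap} and $\|\psi\|_4^4\le\|\psi\|_\infty^2\le1$.
\end{proof}

\subsection{In many variables the mean square rate is attained}

The next theorem shows that Theorem~\ref{main} depends on the geometry of the
domain, and not only on the condition number.

\begin{theorem}\label{high}
There is $d_0$ such that for all $d\ge d_0$ and $r\ge1$, almost surely,
$$
\limsup_k\frac1k\sum_{j<k}\iota_j\le\frac{C_d}n,\qquad
\limsup_k\Lambda_k\le1+\frac{C_d}n .
$$
\end{theorem}

\begin{proof}
By \eqref{overlap} it suffices to prove the first bound. As $\iota_j\le1$, we
may assume that $r$ is large in terms of $d$. Let $\|u_0\|_2=1$. We begin with
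a fourth moment estimate.

Let $\varphi=|u|^2$ and $\hat\varphi(\xi)=\int\varphi(x)e^{-2\pi i\xi\cdot x}dx$.
Here $\xi$ runs over the points of $(2r+1)^{-1}\mathbb{Z}^d$ in $(-1,1)^d$, of
which there are at most $2^dn$. The transform of $K^2$ is
$q(\xi)=\prod_i(1-|\xi_i|)$. A projection at $t$ changes $\varphi$ by
$$
\Delta_t=|u(t)|^2K_t^2-2\re(\overline{u(t)}\,u)K_t,\qquad\text{and}\qquad
\int\hat\Delta_t\,dt=(q-2)\hat\varphi .
$$
With $\Gamma(\xi)=\int|\hat\Delta_t(\xi)|^2dt$, it follows that
\begin{equation}\label{second}
\E|\hat\varphi_{k+1}|^2=\Bigl(1-\frac{4-2q}n\Bigr)\E|\hat\varphi_k|^2
+\frac1n\E\Gamma_k .
\end{equation}
Redefine $b=1-2/n+2\alpha/n^2$, where $\alpha=\alpha(d)\ge1$ is chosen below,
and $\av{F}=\frac1n\sum_{k<n^2}b^{-k}\E F(u_k)$. Summing \eqref{second} gives
\begin{equation}\label{mode}
(2-2q+2\alpha/n)\av{|\hat\varphi|^2}\le1+\av{\Gamma}.
\end{equation}
Put
$$
I_1=\int\varphi^2=\frac1n\sum_\xi|\hat\varphi|^2,\qquad
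I_2=\int\varphi\,(\varphi*K^2)=\frac1n\sum_\xi q|\hat\varphi|^2 .
$$
For $d\ge3$ we have $\|K\|_4^4\le(3/4)^d\le1/2$, and hence
$\frac1n\sum_\xi\Gamma=\int\|\Delta_t\|_2^2\,dt\le I_1+8I_2$. Summing
\eqref{mode} over $\xi$, we obtain
\begin{equation}\label{I1}
\av{I_1}\le2^d+10\av{I_2}.
\end{equation}

Next, $|\hat\Delta_t(\xi)|\le|u(t)|\,(|u(t)|+|u^+(t)|+|u^-(t)|)$, where $u^\pm$
are the Fourier projections of $u$ onto the cubes $[-1/2,1/2]^d\pm\xi$. Riesz's
theorem in $L^4$, applied in each variable, gives $\Gamma(\xi)\le C_0^dI_1$ with
an absolute constant $C_0\ge1$. Using \eqref{mode} where $q>1/40$, we get
$$
\av{I_2}\le\frac{\av{I_1}}{40}+\Sigma\cdot\bigl(1+C_0^d\av{I_1}\bigr),\qquad
\Sigma=\frac1n\sum_{q(\xi)>1/40}\frac1{2-2q+2\alpha/n}.
$$
Now $q>1/40$ implies $|\xi|_1<4$, and always $1-q\ge|\xi|_1/d$. Separating the
term $\xi=0$ from the Riemann sum,
$$
\limsup_{r\to\infty}\Sigma\le\frac1{2\alpha}
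+\frac d2\int_{|\xi|_1\le4}\frac{d\xi}{|\xi|_1}
\le\frac1{2\alpha}+\frac{8^d}{(d-1)!}.
$$
Thus for $d\ge d_0$ and large $\alpha$ and $r$, we have $C_0^d\Sigma\le1/40$.
Together with \eqref{I1} this gives $\av{I_1}\le C_d$.

At $\xi=0$ we have $\hat\varphi=\|u\|_2^2$ and $\Gamma=I_1$. So \eqref{second}
yields $\E\|u_k\|_2^4\le C_db^k$ for $k\le n^2$. The variable
$X=(1-1/n)^{-n^2}\|u_{n^2}\|_2^2$ therefore satisfies $\E X=1$ and
$\E X^2\le C_d$. By the Paley--Zygmund inequality,
$\mathbb{P}(X\ge1/2)\ge2c_d$ for some $c_d>0$.

Let $S_k=\frac1n\sum_{j<k}\iota_j$. Since $\sqrt{1-y}\le1-y/2-y^2/8$, the
sequence $\|u_k\|_2\exp(k/(2n)+S_k/8)$ is a supermartingale. Hence
$\E\sqrt X\exp(S_{n^2}/8)\le2$. By Markov's inequality, there is a constant
$a=a(d)$ such that $\mathbb{P}(S_{n^2}\le a)\ge c_d$ for every $u_0$.

The increments of $S_k$ are at most one. Restarting the process each time $S_k$
has grown by more than $a$, we conclude that
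$\mathbb{P}(S_{n^2}>j(a+1))\le(1-c_d)^j$. So $\E S_{n^2}\le C_d$ uniformly in
$u_0$. The strong law for martingales, applied to consecutive blocks of $n^2$
steps, completes the proof.
\end{proof}

\section{Some open problems}

Three questions are left open by our arguments.

\medskip\noindent
{\bf The size of the gain.}
The constant $c$ produced by our proof is very small, and we have not tried to
compute it. For uniform samples in one variable, does the normalized almost sure
exponent converge as $n\to\infty$, and to what value?

\medskip\noindent
{\bf Images and volumes.}
The proof of Theorem~\ref{high} needs a large $d_0$. The comparison of scales in
Section~\ref{ss:end} needs $d=1$, because a window of side $L$ has volume $L^d$.
The cases $d=2$ and $d=3$ are covered by neither.

\medskip\noindent
{\bf Ill conditioned sampling sets.}
Our constants depend on a bound for $k(A)$. We do not know whether \eqref{as}
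holds with one absolute constant $c$ for all nodes and weights.

\end{document}
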